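# ALMOST EVERYWHERE SUPERLINEAR CONVERGENCE OF A RANDOMIZED PROJECTION METHOD FOR STRONGLY MONOTONE AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We study the variational inequality $h\in\mathscr K$, $\langle Jh+b,f-h\rangle\ge0$, $\forall f\in\mathscr K$, where $J$ is a nonsymmetric positive definite $n\times n$ matrix and $\mathscr K$ is a nonempty closed convex set. L. Zanni (1994) proved a linear rate for Dafermos' method with projections in the metric of the symmetric part of $J$. We give a randomized method that uses the same projections and has a smaller linear convergence factor for every $b$. Moreover, for every $\mathscr K$ and Lebesgue almost every $b$, with probability one its error after $k$ projections is at most $(\log k/\sqrt k)^k$ for all large $k$. No regularity of $\mathscr K$ is assumed. For $n\ge3$ we prove that, among methods that access $\mathscr K$ only through these projections, this rate is optimal up to the power of the logarithm, and that the exceptional set of vectors $b$ cannot be removed. The results are asymptotic, with $J$ and $n$ fixed.

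## 1. Introduction.

Let $\mathscr K\subset\mathbb R^n$ be nonempty, closed and convex, let $J$ be a nonsymmetric positive definite matrix and let $b\in\mathbb R^n$. The affine variational inequality

$$h\in\mathscr K,\qquad\langle Jh+b,f-h\rangle\ge0,\qquad\forall f\in\mathscr K,\tag{1.1}$$

has exactly one solution. See [5] for the theory and for applications to equilibrium problems.

The method of Dafermos [3] replaces (1.1) by a sequence of symmetric problems

$$\min\left\{\tfrac12\langle Gf,f\rangle-\langle v,f\rangle\ :\ f\in\mathscr K\right\}.\tag{1.2}$$

Throughout the paper $G=J_s=\frac12(J+J^t)$, and solving one problem (1.2) is called a *projection*. Let $J_s=LL^t$ be the Cholesky decomposition, and put $B=L^{-1}JL^{-t}$ and $\beta=\|B\|$. Zanni [20, Theorem 2.3] showed that the step length $\beta^{-2}$ gives

$$\|f^k-h\|\le\frac{\tilde\lambda^k}{1-\tilde\lambda}K(J_s)^{1/2}\|f^1-f^0\|,\qquad\tilde\lambda=(1-\beta^{-2})^{1/2},\tag{1.3}$$

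where $K(J_s)$ is the spectral condition number of $J_s$.

The known ways of doing better than (1.3) fall into three groups.

(i) Methods that need no assumption on $\mathscr K$ come with linear estimates. The Peaceman–Rachford iteration [10], [6] uses one projection per step and has the factor

$$q=\left(\frac{\beta-1}{\beta+1}\right)^{1/2}=\frac{\beta}{\beta+1}\,\tilde\lambda.\tag{1.4}$$

The estimates for cutting plane methods [12] are also linear. So are recent ones for accelerated splitting methods [15] and for unconstrained affine problems [17].

(ii) Generalized Newton methods converge superlinearly when the projection is semismooth and its generalized derivatives are available [13], [5]. Semismoothness holds for semialgebraic sets [1]. In general, however, the projection need not even have directional derivatives [16].

(iii) Quasi-Newton methods need no derivatives, but their superlinear convergence is proved under conditions such as strict differentiability at the solution [7], [18]. Explicit rates, typically of the form $(M/\sqrt k)^k$, are known for smooth problems [9], [8]; see also [11].

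To our knowledge, no superlinear rate has been proved for an arbitrary closed convex set. We obtain one here. Our randomized method has asymptotic factor at most $q$ for every $b$. For every $\mathscr K$ and almost every $b$, with probability one, its approximation $f^k$ after $k$ projections satisfies

$$\|f^k-h\|_G\le\left(\frac{\log k}{\sqrt k}\right)^k\qquad\text{for all large }k.\tag{1.5}$$

We write (1.1) as an equation $F(z)=w$, where $F$ is a form of Robinson's normal map [14]. The map $F$ is bi-Lipschitz and does not depend on $b$. Rademacher's theorem makes $F^{-1}$ differentiable almost everywhere, but it gives no rate. We use instead the fact, due to Dorronsoro [4], that the errors of affine approximation of a Lipschitz map are square summable over the scales. Small random perturbations of the iterates allow a secant method to exploit this averaged information.

The secant update is a damped variant of Broyden's second update [2]. Random directions were used in Broyden's method in [19]. Safeguarding secant steps by a fixed point iteration is the idea of [18].

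In Section 2 we describe the method and prove (1.5), together with a bound on the mean number of projections that is uniform in $\mathscr K$. In Section 3, for $n\ge3$, we construct random test problems which limit what any method based on (1.2) can achieve.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_G=\langle f,Gf\rangle^{1/2}$. The Lebesgue measure of a set $A$ is $|A|$.

## 2. On the convergence properties of a secant projection method.

As in [20], let $\mathscr S=L^t\mathscr K$ and $c=L^{-1}b$. Then $h$ solves (1.1) if and only if $\bar x=L^th$ satisfies

$$\bar x\in\mathscr S,\qquad\langle B\bar x+c,y-\bar x\rangle\ge0,\qquad\forall y\in\mathscr S.\tag{2.1}$$

Here $B=I+S$ with $S\ne0$ skew-symmetric, so $\beta>1$ and $0<q<1$. Let $P$ be the Euclidean projection onto $\mathscr S$. The solution of (1.2) with $v=Lz$ is $L^{-t}P(z)$. Put

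$$T(z)=(\beta I+B)^{-1}(\beta I-B)(2P(z)-z),\qquad F(z)=z-T(z),\qquad w=-2(\beta I+B)^{-1}c.$$

For a unit vector $y$ we have $\|(\beta I\pm B)y\|^2=\beta^2+\|By\|^2\pm2\beta$ and $\|By\|\le\beta$. Hence the matrix in the definition of $T$ has norm at most $q$. Since $2P-I$ is nonexpansive, $T$ is a contraction with constant $q$. Thus $F$ is a bijection of $\mathbb R^n$ and

$$(1-q)\|z-z'\|\le\|F(z)-F(z')\|\le2\|z-z'\|.\tag{2.2}$$

Let $z^*=F^{-1}(w)$. Since $(\beta I+B)F(z)=2\beta(z-P(z))+2BP(z)$, we have

$$BP(z^*)+c=-\beta(z^*-P(z^*)).$$

Therefore $P(z^*)$ solves (2.1). The *residual* $p(z)=F(z)-w$ is computed with one projection, and

$$\|L^{-t}P(z)-h\|_G\le\|z-z^*\|\le\frac{\|p(z)\|}{1-q}.\tag{2.3}$$

We call the Peaceman–Rachford step $z^+=z-p(z)$ a *plain step*. Since $p(z^+)=T(z)-T(z^+)$,

$$\|p(z^+)\|\le q\|p(z)\|.\tag{2.4}$$

We can now describe the method. Fix a starting point $\bar z$ and a number $r_0>0$. For $j\ge0$ let

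$$\theta_j=\frac{\log(j+8)}{2\sqrt{j+8}},\qquad r_{j+1}=\theta_jr_j,\qquad l_j=\left\lceil\frac{\log(3/\theta_j)}{\log(1/q)}\right\rceil.$$

The numbers $\theta_j$ are smaller than $1/2$ and decrease to zero. Let $\xi_0,\xi_1,\dots$ be independent random vectors, uniformly distributed in the unit ball.

*Initialization.* Apply plain steps to $\bar z$, if necessary, until a point $z_0$ with $\|p(z_0)\|\le3r_0$ is reached. Set $H_0=I$.

*Stage $j$, for $j=0,1,\dots$* The point $z_j$, its residual $p_j=p(z_j)$ and the matrix $H_j$ are known.

a) Let $z'=z_j-H_jp_j+r_{j+1}\xi_j$. If $\|p(z')\|\le3r_{j+1}$, set $z_{j+1}=z'$.

b) Otherwise we say that the stage *fails*. Apply $l_j$ plain steps to $z_j$, call the result $v_j$, and set $z_{j+1}=v_j+r_{j+1}\xi_j$.

c) In both cases set

$$H_{j+1}=H_j-\frac1{9r_j^2}\big[z_{j+1}-z_j-H_j(p_{j+1}-p_j)\big]p_j^t.\tag{2.5}$$

If $\|p_j\|\le3r_j$, then $\|p(v_j)\|\le r_{j+1}$ by (2.4). So (2.2) gives, by induction,

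$$\|p_j\|\le3r_j,\qquad j\ge0.\tag{2.6}$$

A stage costs one projection, or $1+l_j$ projections if it fails. Let $\mathscr N$ be the set of indices of the failed stages. The number $k_N$ of projections used up to the computation of $p_N$ is

$$k_N=k_0+N+\sum_{j\in\mathscr N,\ j<N}l_j,\tag{2.7}$$

where $k_0$ is the cost of the initialization.

The approximation after $k$ projections is $f^k=L^{-t}P(z)$, where $z$ has the smallest residual norm among the first $k$ points projected. By (2.3) and (2.6),

$$\|f^k-h\|_G\le\frac{3r_N}{1-q}\qquad\text{for }k\ge k_N.\tag{2.8}$$

We first show that the linear factor (1.4) is never lost.

**Theorem 2.1.** *Let $q<\lambda<1$. There is a constant $M$, depending only on $q$ and $\lambda$, such that for all $\mathscr K$, all $b$ and all values of the $\xi_j$,*

$$\|f^k-h\|_G\le M\lambda^k\bar r,\qquad k\ge1,\qquad\text{where }\bar r=\max\{\|p(\bar z)\|,3r_0\}.$$

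*Proof.* For $k\le k_0$ the estimate follows from (2.3) and (2.4). The stopping rule of the initialization also gives

$$3r_0\le q^{k_0-2}\bar r.\tag{2.9}$$

We have $\theta_j<3q^{l_j-1}$, $l_j\to\infty$ and $l_{j+1}/l_j\to1$. Hence $\theta_j\le\lambda^{1+l_{j+1}}$ beyond an index that depends only on $q$ and $\lambda$. For $k_N\le k<k_{N+1}$ it follows that

$$r_N\le M'r_0\,\lambda^{\sum_{j=0}^N(1+l_j)}\le M'r_0\,\lambda^{k-k_0},$$

with $M'=M'(q,\lambda)$. Now use (2.8) and (2.9). □

To obtain more, we must show that failures are rare. We need the following form of Dorronsoro's estimate [4], whose proof we include.

**Lemma 2.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $\ell$, and let $W$ be a ball of radius $a\ge r_0$. There are continuous matrix functions $D_0,D_1,\dots$ such that, with*

$$R_j(w,y)=\frac{\Phi(w+r_jy)-\Phi(w)}{r_j}-D_j(w)y,$$

*we have*

$$\int_W\Big[\|D_0\|_F^2+\sum_{j\ge0}\|D_{j+1}-D_j\|_F^2+\sum_{j\ge0}\int_{\|y\|\le3}\|R_j(w,y)\|^2dy\Big]dw\le M_n\ell^2|W|,$$

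*where $M_n$ depends only on $n$.*

*Proof.* Let $w_0$ be the centre of $W$. Multiply $\Phi-\Phi(w_0)$ by a cutoff with values in $[0,1]$ and Lipschitz constant $1/a$, equal to $1$ for $\|w-w_0\|\le4a$ and to $0$ for $\|w-w_0\|\ge5a$. The product $\Psi$ has Lipschitz constant at most $6\ell$, so

$$\mathcal I:=\int_{\mathbb R^n}\|\Psi'\|_F^2\le36\,n\,5^n\ell^2|W|.$$

For $w\in W$ and $\|y\|\le3$ we may replace $\Phi$ by $\Psi$ in $R_j$. We do so, and integrate over all $w\in\mathbb R^n$.

Define $D_j$ by restricting the Fourier transform of $\Psi'$ to the ball $r_j\|\zeta\|\le1$. The functions $D_0,D_1-D_0,\dots$ have disjoint spectra. By Plancherel's theorem, the sum of their squared $L^2$ norms is at most $\mathcal I$.

The Fourier transform of $R_j(\cdot,y)$ is

$$\hat\Psi(\zeta)\left[\frac{e^{ir_j\langle\zeta,y\rangle}-1}{r_j}-i\langle\zeta,y\rangle\mathbf 1_{\{r_j\|\zeta\|\le1\}}\right].$$

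The modulus of the bracket is at most $\frac92r_j\|\zeta\|^2$ if $r_j\|\zeta\|\le1$, and at most $2/r_j$ otherwise. Since $r_{j+1}\le r_j/2$, the sum over $j$ of the squared moduli is at most

$$\tfrac43\left(\tfrac{81}4+4\right)\|\zeta\|^2\le33\|\zeta\|^2.$$

Thus $\sum_j\int\|R_j(w,y)\|^2dw\le33\,\mathcal I$ for each $y$. Integration in $y$ completes the proof. □

**Theorem 2.2.** *Let $b$ be uniformly distributed in a ball of radius $\delta>0$ and independent of the $\xi_j$. Then*

$$\mathbb E\sum_{j\in\mathscr N}\theta_j^2\le M,$$

*where $M$ depends only on $J$, $r_0$ and $\delta$.*

*Proof.* All constants in this proof depend only on $J$, $r_0$ and $\delta$. The vector $w$ is uniformly distributed in an ellipsoid. This ellipsoid lies in a ball $W$ of radius at least $r_0$, with a constant ratio of volumes. Apply Lemma 2.1 to $W$ and $\Phi=F^{-1}$, with $\ell=(1-q)^{-1}$, and put

$$y_j=p_j/r_j,\qquad\eta_j=R_j(w,y_j),\qquad E_j=H_j-D_j(w),\qquad\Delta_j=D_{j+1}(w)-D_j(w).$$

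Then $\|y_j\|\le3$ and

$$z_j-z^*=r_j\big(D_j(w)y_j+\eta_j\big).\tag{2.10}$$

We first consider the distribution of $y_{j+1}$. Let $\mathscr F_j$ be the $\sigma$-field generated by $w,\xi_0,\dots,\xi_{j-1}$. The quantities $z_j$, $y_j$ and $E_j$ are $\mathscr F_j$-measurable. So is $v_j$, which is defined whether or not the stage fails.

Thus $z_{j+1}$ is one of two points, each of which is, conditionally on $\mathscr F_j$, uniform in a ball of radius $r_{j+1}$. For a Borel set $A$, the event $y_{j+1}\in A$ means that $z_{j+1}\in\Phi(w+r_{j+1}A)$. This set has measure at most $(\ell r_{j+1})^n|A|$. Hence there is a constant $\Lambda$ such that

$$\mathbb P(y_{j+1}\in A\mid\mathscr F_j)\le\Lambda|A|.\tag{2.11}$$

We draw two consequences from (2.11). Let $\nu_j$ be the $L^2$ norm of the random variable $2\|\Delta_j\|_F+\|\eta_j\|+\|\eta_{j+1}\|$. We have

$$\mathbb E\|\eta_{j+1}\|^2\le\Lambda\,\mathbb E\int_{\|y\|\le3}\|R_{j+1}(w,y)\|^2dy,\qquad\|\eta_0\|\le3\ell+3\|D_0(w)\|_F.$$

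So Lemma 2.1 gives

$$\mathbb E\|E_0\|_F^2+\sum_{j\ge0}\nu_j^2\le M_1.\tag{2.12}$$

Next, apply (2.11) to the sets $\{y:\|y\|\le3,\ |\langle e,y\rangle|\le\tau\}$. For a sufficiently small constant $\tau\in\,]0,1]$ and every unit vector $e$, such a set has conditional probability at most $1/2$. Therefore

$$\mathbb E\big(\langle e,y_{j+1}\rangle^2\mid\mathscr F_j\big)\ge\tau^2/2.$$

Put $\Pi_j=I-y_jy_j^t/9$. Every matrix $X$ satisfies $\|X\Pi_j\|_F^2\le\|X\|_F^2-\|Xy_j\|^2/9$. Consequently, if $X$ is $\mathscr F_j$-measurable,

$$\mathbb E\|X\Pi_{j+1}\|_F^2\le\kappa^2\,\mathbb E\|X\|_F^2,\qquad\kappa=(1-\tau^2/18)^{1/2}<1.\tag{2.13}$$

Now substitute (2.10) into (2.5). This gives $E_{j+1}=E_j\Pi_j+Y_j$, where

$$Y_j=-\Delta_j+\tfrac19\big[\eta_j-\theta_j\eta_{j+1}+\theta_j(E_j-\Delta_j)y_{j+1}\big]y_j^t.$$

Let $u_j=(\mathbb E\|E_j\|_F^2)^{1/2}$. The $L^2$ norm of $\|Y_j\|_F$ is at most $\theta_ju_j+\nu_j$. In particular $u_{j+1}\le2u_j+\nu_j$. Moreover

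$$E_{j+2}=(E_j\Pi_j)\Pi_{j+1}+Y_j\Pi_{j+1}+Y_{j+1},$$

so (2.13), applied to $X=E_j\Pi_j$, yields

$$u_{j+2}\le(\kappa+3\theta_j)u_j+2\nu_j+\nu_{j+1}.$$

Beyond a constant index we have $\kappa+3\theta_j\le(1+\kappa)/2<1$. These recurrences and (2.12) therefore imply $\sum_ju_j^2\le M_2$.

Finally, let $\alpha_j=\|\eta_j\|+3\|E_j\|_F$. We have proved that $\mathbb E\sum_j\alpha_j^2\le M_3$. By (2.10),

$$\|z_j-H_jp_j-z^*\|=r_j\|\eta_j-E_jy_j\|\le r_j\alpha_j.$$

If $\alpha_j\le\theta_j/2$, then (2.2) gives $\|p(z')\|\le2(r_j\alpha_j+r_{j+1})\le3r_{j+1}$, and stage $j$ does not fail. Hence $\sum_{j\in\mathscr N}\theta_j^2\le4\sum_j\alpha_j^2$. □

We come to the main result.

**Theorem 2.3.** *Let $J$ be nonsymmetric and positive definite, let $\mathscr K\subset\mathbb R^n$ be any nonempty closed convex set, and fix $\bar z$ and $r_0$.*

(i) *For almost every $b\in\mathbb R^n$, with probability one,*

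$$\|f^k-h\|_G\le\left(\frac{\log k}{\sqrt k}\right)^k\qquad\text{for all sufficiently large }k.$$

(ii) *Let $b$ be distributed as in Theorem 2.2, and let $k(\varepsilon)$ be the first $k$ at which (2.8) guarantees $\|f^k-h\|_G\le\varepsilon$. Then*

$$\mathbb E\,[k(\varepsilon)-k_0]\le(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0.$$

*The term $o(1)$ depends only on $J$, $r_0$, $\delta$ and $\varepsilon$. In particular, it is uniform in $\mathscr K$.*

*Proof.* Summing $\log(1/\theta_j)$, we obtain

$$\log\frac1{r_N}=N\left(\tfrac12\log N-\log\log N+\log2-\tfrac12+o(1)\right).\tag{2.14}$$

The sequence $d_j=(j+8)/\log(j+8)$ increases to infinity. For a constant $M_4$ depending only on $q$,

$$l_j\le M_4\,\theta_j^2\,d_j.\tag{2.15}$$

(i) Cover $\mathbb R^n$ by countably many balls. By Theorem 2.2 and Fubini's theorem, for almost every $b$ we have $\sum_{j\in\mathscr N}\theta_j^2<\infty$ with probability one. In that case (2.15) and Kronecker's lemma show that the sum in (2.7) is $o(d_N)$. Thus

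$$k_N=N+o(N/\log N).$$

If $k_N\le k<k_{N+1}$, then $N=k-o(k/\log k)$, and (2.14) becomes

$$\log\frac1{r_N}=k\left(\log\frac{\sqrt k}{\log k}+\log2-\tfrac12+o(1)\right).$$

Since $\log2>1/2$, the assertion follows from (2.8).

(ii) We have $k(\varepsilon)=k_N$, where $N$ is the least index with $3r_N\le(1-q)\varepsilon$. This index is not random, and (2.14) gives

$$N=(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

By (2.7), (2.15) and Theorem 2.2, $\mathbb E[k_N-k_0]\le N+M_4Md_N=(1+o(1))N$. □

**Remark 2.1.** The cost $k_0$ does not depend on $\varepsilon$ and is bounded by (2.9). Part (i) remains true if $r_0$ is chosen among the integer powers of $2$ as a function of $b$, because a countable union of null sets is null. So, unless $\bar z$ is already the solution, one can arrange that $\bar r=\|p(\bar z)\|$ in Theorem 2.1.

**Remark 2.2.** Apart from (2.3), the proofs use only two facts: $T$ is a contraction independent of $b$, and $w$ is an invertible linear function of $b$. They therefore apply to a nonlinear operator $C(f)+b$, where $C$ is strongly monotone on $\mathscr K$ with modulus $\alpha$ and Lipschitz with constant $\ell>\alpha$. Take $G=I$, let $P$ project onto $\mathscr K$, and put

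$$\rho=\alpha/\ell^2,\qquad T=(I-\rho C)\circ P,\qquad w=-\rho b,\qquad q=(1-\alpha^2/\ell^2)^{1/2}.$$

The constants then depend on $n$, $\alpha$ and $\ell$ in place of $J$. No differentiability of $C$ is needed.

Let us compare these estimates with (1.3). Theorem 2.1 gives

$$\limsup_{k\to\infty}\|f^k-h\|^{1/k}\le q<\tilde\lambda$$

for every $b$. By Theorem 2.3 this limit is almost surely zero for almost every $b$, however large the asymmetry of $J$ is. After the initial matrix computations, the additional work is $O(n^2)$ operations per projection.

The gain is asymptotic. Our bound for the constant of Theorem 2.2 grows exponentially with $n$. Also, the radii $r_j$ are prescribed, so the method does not compete with Newton-type methods on sets that are known to be polyhedral or smooth.

## 3. Lower bounds.

By a *projection algorithm* we mean any rule that solves a sequence of problems (1.2) with $G=J_s$. For given $J$, each vector $v$ is a measurable function of $b$, of a random seed and of the solutions of the previous problems. The rule has no other information on $\mathscr K$. Dafermos' method with $G=J_s$ and the method of Section 2 are examples.

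We denote by $\mathscr E_k$ the least distance, in the norm $\|\cdot\|_G$, between $h$ and the solutions of the first $k$ problems. Any other estimate of $h$ can be projected at the cost of one more step, without increasing its error.

As in the classical lower bounds [12], we hide information in smaller and smaller neighbourhoods of the solution. Here one set must do this for a set of vectors $b$ of positive measure. We achieve it with a stopped lacunary series, a standard device in harmonic analysis.

### 3.1. *Test problems*

Let $n\ge3$. We work with (2.1), so it suffices to construct $\mathscr S$ and $c$.

i) *Construction of $\mathscr S$ and $c$*

Choose orthonormal vectors $e_1,e_2,e_3$ with $Se_1=\sigma e_2$, $Se_2=-\sigma e_1$ and $\sigma>0$. Write the points of their span $V$ as $(x,t)\in\mathbb R^2\times\mathbb R$, and call $x$ the *planar part*. The compression of $B$ to $V$ is

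$$(x,t)\mapsto(B_2x,t),\qquad B_2=\begin{bmatrix}1&-\sigma\\ \sigma&1\end{bmatrix}.$$

Fix $\psi\in C^\infty(\mathbb R^2)$ with $\psi(x)=x_1$ for $\|x\|\le1$ and $\psi(x)=0$ for $\|x\|\ge2$. In this section $M\ge1$ is a common bound for all functions $\sum_{m\in\mathbb Z^2}\omega_m\psi(x-m)$ with $|\omega_m|\le1$, and for the Frobenius norms of their derivatives up to order three. Put

$$\gamma=\frac{\sigma}{2(9+\sigma^2)},\qquad\epsilon=\frac{\gamma}{100M}\le\frac1{1200},\qquad|u|_1=\sup|u|+\sup\|\nabla u\|.$$

Let $\mathscr G$ be the class of functions $g\in C^1(\mathbb R^2)$ such that $|g|_1\le\epsilon/4$ and $\nabla g$ is Lipschitz with constant $\epsilon$. For $g\in\mathscr G$ the function $\varphi(x)=\frac12\|x\|^2+g(x)$ is convex, and we take

$$\mathscr S=\{(x,t)\in V\ :\ t\ge\varphi(x)\}.$$

All these sets contain $e_3$, which may serve as a known feasible starting point.

For $A\in\{I,B_2\}$ and $(y,\tau)\in V$ consider the equation

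$$Ax-y+\mu\nabla\varphi(x)=0,\qquad\mu=(\varphi(x)-\tau)_+.\tag{3.1}$$

The last term on the left is the gradient of the convex function $\frac12(\varphi-\tau)_+^2$. Hence the left side is continuous and strongly monotone with modulus $1$. There is thus a unique solution $x$, and it is a nonexpansive function of $y$.

Put $t=\max\{\varphi(x),\tau\}$. Then $(Ax-y,t-\tau)=\mu(-\nabla\varphi(x),1)$, and $t=\varphi(x)$ if $\mu>0$. So $(x,t)$ solves the variational inequality on $\mathscr S$ for the operator $(Ax-y,t-\tau)$. This has two uses.

- For $A=I$, it is the projection onto $\mathscr S$ of any vector whose component in $V$ is $(y,\tau)$.
- For $A=B_2$ and $(y,\tau)=-(c',c_3)$, where $(c',c_3)$ is the component of $c$ in $V$, it is the solution of (2.1). We denote its planar part by $x^*(g)$.

We take $c$ in the set

$$\mathscr C=\{c\in\mathbb R^n\ :\ \|c'\|\le\epsilon,\ |c_3-1|\le1/4\}.$$

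Taking the inner product of (3.1) with $x^*(g)$ gives $(1+\mu)\|x^*(g)\|\le\|c'\|+\mu\epsilon$. Therefore, at the solution,

$$\|x^*(g)\|\le\epsilon,\qquad\tfrac12\le\mu\le2,\qquad\big|\langle\mu(B_2+\mu I)^{-1}e_1,e_2\rangle\big|=\frac{\mu\sigma}{(1+\mu)^2+\sigma^2}\ge\gamma.\tag{3.2}$$

For $A=I$ the corresponding inner product is zero. Thus a tilt of the boundary in the direction $e_1$ moves the solution sideways, and a projection cannot follow it. The next lemma makes this quantitative.

**Lemma 3.1.** *Let $g,\tilde g\in\mathscr G$ and $u=\tilde g-g$. Let $(x,\mu)$ and $(\tilde x,\tilde\mu)$ be the corresponding solutions of (3.1), for the same $A$, $y$ and $\tau$. If $\|x\|,\|\tilde x\|\le2\epsilon$, then*

$$\|\tilde x-x\|\le2|u|_1,\qquad\|\tilde x-x+\mu(A+\mu I)^{-1}\nabla u(\tilde x)\|\le5\epsilon|u|_1.$$

*Proof.* Put $\Delta=\tilde x-x$. On the disc of radius $2\epsilon$ about the origin, the gradients of $\varphi$ and $\tilde\varphi$ have norm at most $3\epsilon$. Hence $|\tilde\mu-\mu|\le|u|_1+3\epsilon\|\Delta\|$. Subtracting the two equations gives

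$$(A+\mu I)\Delta+\mu\nabla u(\tilde x)=-\mu\big(\nabla g(\tilde x)-\nabla g(x)\big)-(\tilde\mu-\mu)\nabla\tilde\varphi(\tilde x).$$

The right side has norm at most $(\mu\epsilon+9\epsilon^2)\|\Delta\|+3\epsilon|u|_1$. Since $\|(A+\mu I)^{-1}\|\le(1+\mu)^{-1}$,

$$\|\Delta+\mu(A+\mu I)^{-1}\nabla u(\tilde x)\|\le\epsilon\|\Delta\|+3\epsilon|u|_1.$$

This implies the first inequality, and then the second. □

ii) *Construction of $g$*

Let $a_j$ and $s_j$, $j\ge1$, be positive numbers with

$$a_j\le\frac{\epsilon}{100M},\qquad s_1=\epsilon,\qquad s_{j+1}\le\epsilon s_j.\tag{3.3}$$

Let $\omega_{j,m}$, for $j\ge1$ and $m\in\mathbb Z^2$, be uniform in $[-1,1]$ and independent of each other and of the seed. Set $g_0=0$ and

$$g_j(x)=g_{j-1}(x)+a_js_j^2\sum_m\chi_{j,m}\,\omega_{j,m}\,\psi(x/s_j-m).$$

The switches $\chi_{j,m}\in\{0,1\}$ depend only on the coefficients of the levels below $j$, and will be chosen later. By (3.3), $g_j$ converges in the norm $|\cdot|_1$ to a function $g=g_\infty$, and

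$$|g_i-g_{j-1}|_1\le\epsilon s_j/25,\qquad j\le i\le\infty.\tag{3.4}$$

Our switches will ensure the following property.

(A) *For all values of the coefficients and all $j$, $\|\nabla^2g_j\|_F\le\epsilon$ everywhere.*

Then $g$ and all the $g_j$ belong to $\mathscr G$. Fix $c\in\mathscr C$. Let $m_j$ be the point of $\mathbb Z^2$ nearest to $x^*(g_{j-1})/s_j$, with a fixed rule for ties. Let $U_j$ be the closed disc with centre $s_jm_j$ and radius $3s_j$. Lemma 3.1 and (3.4) give

$$\|x^*(g_i)-s_jm_j\|\le0.8\,s_j,\qquad j-1\le i\le\infty.\tag{3.5}$$

Hence $U_{j+1}$ lies within distance $4s_{j+1}$ of $x^*(g_j)$, and also of $x^*(g)$. The first of these facts gives

$$U_{j+1}\subset\{x:\|x-s_jm_j\|<s_j\}\subset U_j.\tag{3.6}$$

The proof of (3.6) uses (A) only up to level $j$. The second property that we shall ensure is the following.

(B) *Changing the single coefficient $\omega_{j,m_j}$ does not change $g$ outside $U_j$.*

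### 3.2. *Behaviour of a projection algorithm*

Run a projection algorithm on the test problem. Let $n_j\le\infty$ be the index of the first projection whose planar part lies in $U_j$. By (3.6) the sequence $n_j$ is nondecreasing, and by (3.5)

$$k<n_j\quad\Longrightarrow\quad\mathscr E_k\ge2s_j.\tag{3.7}$$

We say that level $j$ is *skipped* if $\chi_{j,m_j}=1$ and $n_j=n_{j+1}<\infty$.

**Lemma 3.2.** *Let $c\in\mathscr C$ and assume (3.3), (A) and (B). Then level $j$ is skipped with probability at most $7s_{j+1}/(\gamma a_js_j)$.*

*Proof.* Fix the seed and the coefficients of the levels below $j$. This determines $m_j$, $U_j$ and the switches of level $j$. Fix also all the remaining coefficients except $\omega_{j,m_j}$.

Suppose that level $j$ is skipped for two values $\omega,\tilde\omega$ of this coefficient, and let $g,\tilde g$ be the resulting functions. By (B) and the uniqueness in (3.1), a projection whose planar part lies outside $U_j$ for one of the two sets is the same for the other. By induction, the two runs have the same $n_j$ and project the same vector at that step.

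Let $x,\tilde x$ be the planar parts obtained at that step. Since the level is skipped in both runs,

$$\|x-x^*(g)\|\le4s_{j+1},\qquad\|\tilde x-x^*(\tilde g)\|\le4s_{j+1}.\tag{3.8}$$

In particular $\|x\|,\|\tilde x\|\le2\epsilon$.

Put $d=a_js_j(\tilde\omega-\omega)$ and $u=\tilde g-g$. By (3.4), $u$ differs from $d\,s_j\psi(\cdot/s_j-m_j)$ by at most $s_{j+1}$ in the norm $|\cdot|_1$. Therefore $|u|_1\le2M|d|+s_{j+1}$. By (3.5) and (3.6), we also have $\|\nabla u-de_1\|\le s_{j+1}$ at both $\tilde x$ and $x^*(\tilde g)$.

Apply Lemma 3.1 with $A=I$, and then with $A=B_2$ using (3.2):

$$|\langle\tilde x-x,e_2\rangle|\le s_{j+1}+5\epsilon|u|_1,$$

$$|\langle x^*(\tilde g)-x^*(g),e_2\rangle|\ge\gamma|d|-s_{j+1}-5\epsilon|u|_1.$$

By (3.8) the left sides differ by at most $8s_{j+1}$. Hence

$$\gamma|d|\le10s_{j+1}+10\epsilon|u|_1\le11s_{j+1}+\gamma|d|/5.$$

So the values of $\omega_{j,m_j}$ for which the level is skipped form a set of diameter at most $14s_{j+1}/(\gamma a_js_j)$. This coefficient has density $1/2$, and the assertion follows. □

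**Theorem 3.1.** *Let $n\ge3$, let $J$ be nonsymmetric and positive definite, and let a deterministic or randomized projection algorithm be given.*

(i) *There are a nonempty closed convex set $\mathscr K$ and a set of vectors $b$ of positive measure such that, for each of these $b$, with probability one,*

$$\mathscr E_k\ge\left(\frac1{\sqrt k\,\log^5k}\right)^k\qquad\text{for all sufficiently large }k.$$

(ii) *There are a nonempty closed convex set $\mathscr K$ and a vector $b$ such that $\limsup_k\mathscr E_k^{1/k}\ge\lambda_0$ with probability at least $1/2$. The constant $\lambda_0>0$ depends only on $J$.*

*Proof.* (i) Take

$$a_j=\frac1{\sqrt{j+j_0}\,\log(j+j_0)},\qquad s_{j+1}=\frac{a_js_j}{\log^3(j+j_0)},$$

with $j_0$ so large that (3.3) holds and $32M^2\sum_ja_j^2\le\epsilon^2$. Set $\chi_{j,m}=1$ exactly when $\|\nabla^2g_{j-1}\|_F\le\epsilon/2$ on the closed disc with centre $s_jm$ and radius $2s_j$. The resulting function $g$ does not depend on $c$.

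At a point covered by a disc whose switch is $1$, we have $\|\nabla^2g_j\|_F\le\epsilon/2+Ma_j\le\epsilon$. At any other point the Hessian is unchanged. This proves (A).

A change of $\omega_{j,m}$ affects $g_j$ only within distance $2s_j$ of $s_jm$. Each later level $i$ enlarges the affected radius by at most $4s_i$. The final radius is less than $3s_j$, which proves (B).

We must now ensure that the switches near the solution are equal to $1$. Define the random set

$$\Gamma=\Big\{x\ :\ \|x\|\le\frac{\epsilon}{2(3+\sigma)},\quad\sup_j\|\nabla^2g_j(x)\|_F\le\frac\epsilon4\Big\}.$$

For fixed $x$, the matrices $\nabla^2g_j(x)$ form a martingale whose increments have norm at most $Ma_j$. By Doob's inequality, the supremum exceeds $\epsilon/4$ with probability at most $16M^2\epsilon^{-2}\sum_ja_j^2\le1/2$. Hence $|\Gamma|>0$ with positive probability.

Let $x\in\Gamma$ and $|c_3-1|\le1/4$. The vector

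$$c'=-B_2x-(\varphi(x)+c_3)_+\nabla\varphi(x)$$

has norm at most $(3+\sigma)\|x\|+\epsilon/2\le\epsilon$, and it gives $x^*(g)=x$. The map $c'\mapsto x^*(g)$ is nonexpansive, so it does not increase area. Therefore, when $|\Gamma|>0$, the set

$$\mathscr C_g=\{c\in\mathscr C:x^*(g)\in\Gamma\}$$

has positive measure.

For $j\ge2$, the Lipschitz constant of $\nabla^2g_{j-1}$ is at most $\sum_{i<j}Ma_i/s_i\le\epsilon/(50s_{j-1})$. By (3.5), the disc that defines $\chi_{j,m_j}$ lies within distance $3s_j$ of $x^*(g)$. So $\chi_{j,m_j}=1$ whenever $c\in\mathscr C_g$. This is also true for $j=1$, since $g_0=0$.

For each $c\in\mathscr C$, Lemma 3.2 shows that level $j$ is skipped with probability $O(\log^{-3}j)$. Hence the sum of $(\log j)/j$ over the skipped levels has finite expectation. By Kronecker's lemma, almost surely only $o(N/\log N)$ of the first $N$ levels are skipped.

By Fubini's theorem we can fix the coefficients so that $|\Gamma|>0$ and so that this last property holds for almost every $c\in\mathscr C$ and almost every seed. This choice defines $\mathscr K$.

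For almost every $c\in\mathscr C_g$ we then have, almost surely, $n_N\ge N-o(N/\log N)$. Take $N=k+\lceil k/\log k\rceil$. For large $k$ we get $n_N>k$, and (3.7) gives

$$\log\frac1{\mathscr E_k}\le\log\frac1{s_N}\le k\left(\tfrac12\log k+4\log\log k+O(1)\right).$$

This proves (i).

(ii) Fix $c\in\mathscr C$. Take $a_j=a=\epsilon/(100M)$ and $s_{j+1}=\vartheta s_j$, where $\vartheta=\gamma a/28$. Set $\chi_{j,m}=1$ exactly when $m=m_j$.

Suppose that (A) holds below level $j$. By (3.6), $g_{j-1}$ is affine on $U_j$, and $U_j$ contains the support of $g_j-g_{j-1}$. So (A) holds at level $j$, and by induction at every level. All terms of level at least $j$ are supported in $U_j$, which gives (B).

By Lemma 3.2 each level is skipped with probability at most $1/4$. By Fatou's lemma, the lower limit of the proportion of skipped levels has expectation at most $1/4$. By Markov's inequality, it is less than $1/2$ with probability at least $1/2$. We can fix the coefficients so that this remains true when the probability is taken over the seed alone.

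On that event $n_{N+1}>1+N/2$ for infinitely many $N$. For these $N$ and $k=\lceil N/2\rceil$, (3.7) gives $\mathscr E_k\ge2\epsilon\vartheta^{2k}$. So (ii) holds with $\lambda_0=\vartheta^2$. □

Theorems 2.3 and 3.1 together determine what can be guaranteed with the problems (1.2) on a general convex set, for $n\ge3$. If the guarantee must hold for every $b$, it cannot be better than linear. If a null set of vectors $b$ may be excluded, the optimal order of the error is $k^{-(1/2+o(1))k}$.
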